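\documentclass{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsfonts, amsmath, amsthm, amssymb}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dd}{\,\mathrm{d}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Isotropic Kac Flows and the Telegrapher's Equation\\ in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
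\maketitle

\begin{abstract}
The Kac generative model of Duong, Chemseddine, Friz and Steidl rests on a closed formula for the conditional velocity field of $d$ independent one-dimensional Kac processes. We extend this formula beyond independent coordinates. In every dimension, we construct a rotation invariant process with constant speed $c$ which is Kac's process for $d=1$. Its law and its velocity field are explicit in terms of two Bessel functions. Inside the light cone, its density solves the $d$-dimensional telegrapher's equation with constant coefficients, and a boundary condition at the wave front keeps the mass equal to one. This answers a question of Han, Meng, Manning and Ermon. For damping $a$, the total variation distance to the limiting Gaussian is of exact order $\min\{1,d/(at)\}$. Hence the diffusive regime is reached at $at\asymp d$. No process of speed $c$ achieves a smaller order, and the componentwise process with the same speed and diffusivity needs $at\gtrsim d^{3/2}$. Finally, with five auxiliary noise coordinates, the reverse flow ODE is almost surely uniquely solvable and generates every target with finite second moment exactly.
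\end{abstract}

%-------------------------------------------------------------------------
\section{Introduction}
%-------------------------------------------------------------------------
Flow matching \cite{AV2023,lipman2023,liu2023} turns a noising process into a generative model, provided that one can sample the process and evaluate its conditional velocity field. For Brownian noise, this field blows up close to the data. Duong, Chemseddine, Friz and Steidl \cite{DCFS2025} therefore proposed the Kac process \cite{Kac1974}, which moves on the line with speed $c$, reverses its direction with rate $a$, and is governed by the telegrapher's equation. Their main result \cite[Theorem 6.2]{DCFS2025} states that, for a vector of independent Kac processes, each component of the conditional velocity field is a shift of
\begin{equation}\label{eq:old}
x\Big(t+\frac{r}{c}\,\frac{I_0(\beta r)}{I_1(\beta r)}\Big)^{-1},\qquad r=\sqrt{c^2t^2-x^2},\quad \beta=\frac ac,\quad |x|<ct .
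\end{equation}

For $d\ge2$, this componentwise process depends on the choice of a basis and has Euclidean speed $\sqrt d\,c$. Moreover, it is not governed by the $d$-dimensional \emph{telegrapher's equation}
\begin{equation}\label{eq:tele}
\partial_{tt}u+2a\,\partial_t u=c^2\Delta u .
\end{equation}
Han, Meng, Manning and Ermon \cite[final section]{HMME2026} asked for a genuinely $d$-dimensional process whose law preserves mass and satisfies a hyperbolic PDE, possibly with specific boundary conditions. They also asked for its stability and its relation to diffusion.

We construct such a process. At Poisson times, the particle reverses its velocity and adds its average velocity since time zero according to Einstein's addition law. On the line, the addition has no effect. In $\R^d$, it leads to \eqref{eq:tele} and to the velocity field
\begin{equation}\label{eq:new}
x\Big(t+\frac{r}{c}\,\frac{I_{(d-1)/2}(\beta r)}{I_{(d+1)/2}(\beta r)}\Big)^{-1},\qquad r=\sqrt{c^2t^2-\|x\|^2},\quad \|x\|<ct .
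\end{equation}
To our knowledge, constant-speed isotropic processes whose entire absolutely continuous part solves \eqref{eq:tele} were so far available only for $d\le2$, with a partial result for $d=3$; see Section \ref{sec:motivation}.

\paragraph{Contributions}
\begin{enumerate}
\item We define the isotropic Kac process and compute the joint law of its position and direction (Proposition \ref{prop:joint}). Its density and flux form the unique solution of a boundary value problem for the first order form of \eqref{eq:tele} (Theorem \ref{thm:law}).
\item As our main result, we determine the conditional velocity field for independent isotropic blocks of \emph{arbitrary} dimensions, and show that it has minimal norm (Theorem \ref{thm:main}). Blocks of size one give \cite[Theorem 6.2]{DCFS2025}. A single block gives \eqref{eq:new}, which is bounded by $c$ in every dimension.
\item We bound the total variation distance to the diffusion flow by $8d/(at)$ for arbitrary data, and prove that this order is sharp (Theorem \ref{thm:TV}). At equal speed, the componentwise process needs a time which is longer by at least the order $\sqrt d$ (Proposition \ref{prop:compare}).
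\item For a projected version of the process, we prove that the reverse flow ODE generates any target in $\mathcal P_2(\R^d)$ exactly and stably (Theorem \ref{thm:ode}).
\end{enumerate}

\paragraph{Outline of the paper.}
Section \ref{sec:prelim} collects the results which we use without proof, and Section \ref{sec:motivation} reviews earlier multi-dimensional models. The new process and its PDE are the subject of Section \ref{sec:process}. We compute the velocity field in Section \ref{sec:velo}, treat the diffusion limit in Section \ref{sec:limit}, and turn to sample generation in Section \ref{sec:gen}.

%-------------------------------------------------------------------------
\section{Preliminaries: Probability Flows and Bessel Functions}\label{sec:prelim}
%-------------------------------------------------------------------------
Let $\mathcal P_2(\R^d)$ be the space of probability measures with finite second moment and $W_2$ the Wasserstein distance. Suppose that a process $\X_t\sim\mu_t\in\mathcal P_2(\R^d)$ has Lipschitz paths with a square integrable Lipschitz constant. Taking expectations in $\int\frac{\mathrm d}{\mathrm dt}\psi(t,\X_t)\dd t=0$ for test functions $\psi$ gives the \emph{continuity equation}
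\begin{equation}\label{eq:ce}
\partial_t\mu_t+\nabla\cdot(\mu_tv_t)=0
\end{equation}
in the sense of distributions, with $v_t(x)=\E[\dot\X_t\mid\X_t=x]$, cf.\ \cite{liu2023}. For a narrowly continuous solution of \eqref{eq:ce} with $\int_0^T\|v_t\|^2_{L_2(\mu_t)}\dd t<\infty$, we need two facts.
\begin{itemize}
\item[(F1)] If $v_t$ lies in the $L_2(\mu_t)$-closure of $\{\nabla\phi:\phi\in C_c^\infty(\R^d)\}$ for a.e.\ $t$, then it has minimal $L_2(\mu_t)$-norm among all velocity fields of the curve for a.e.\ $t$ \cite[Theorem 8.3.1, Proposition 8.4.5]{AGS2008}.
\item[(F2)] There is a random absolutely continuous curve $\xi$ with $\xi_t\sim\mu_t$ for all $t$ which almost surely satisfies $\dot\xi_t=v_t(\xi_t)$ for a.e.\ $t$ \cite[Theorem 8.2.1]{AGS2008}.
\end{itemize}
We write $\TV(\mu,\mu'):=\sup_A|\mu(A)-\mu'(A)|$, and $\gamma$ for the standard Gaussian measure on $\R^d$ and its density. The Maurey--Pisier inequality \cite[Theorem 2.2]{Pisier1986} gives, for Lipschitz functions $\phi$,
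\begin{equation}\label{eq:pisier}
\int\Big|\phi-\int\phi\dd\gamma\Big|\dd\gamma\le\sqrt{\frac\pi2}\int\|\nabla\phi\|\dd\gamma .
\end{equation}

For $j,s\ge0$ and the modified Bessel function $I_j$, set
\begin{equation}\label{eq:Lambda}
\Lambda_j(s):=s^{-j}I_j(s)=2^{-j}\sum_{k=0}^\infty\frac{(s/2)^{2k}}{k!\,\Gamma(k+j+1)},\qquad
R_j(s):=\frac{\Lambda_j(s)}{\Lambda_{j+1}(s)}=\frac{sI_j(s)}{I_{j+1}(s)} .
\end{equation}
Then $\Lambda_j'(s)=s\Lambda_{j+1}(s)$, and the bounds of Amos \cite{Amos1974} read
\begin{equation}\label{eq:amos}
j+\sqrt{j^2+s^2}\le R_j(s)\le j+1+\sqrt{(j+1)^2+s^2}.
\end{equation}

For $\alpha>-1$, we consider the probability densities on $\R^d$
\begin{equation}\label{eq:b}
b_\alpha(y):=C_\alpha(1-\|y\|^2)^\alpha\,1_{\|y\|<1},\qquad C_\alpha:=\frac{\Gamma(\alpha+1+d/2)}{\pi^{d/2}\,\Gamma(\alpha+1)} .
\end{equation}
Under $b_\alpha$, the variable $\|y\|^2$ is $\mathrm{Beta}(\frac d2,\alpha+1)$ distributed. For $m>d$, the first $d$ coordinates of a uniform point on the unit sphere of $\R^m$ have the density $b_{(m-d)/2-1}$.

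\emph{Notational conventions.} We denote by $\B_R$ the open centered ball of radius $R$, by $\varsigma_R$ the uniform probability measure on $\partial\B_R$, and by $\mathrm d\omega$ the one on $\Sp:=\partial\B_1$. For $a,c>0$, we set
\[
\beta:=\frac ac,\quad \sigma^2:=\frac{c^2}a,\quad \nu:=\frac{d-1}2,\quad r=r_t(x):=\sqrt{c^2t^2-\|x\|^2},\quad p_n=p_n(t):=e^{-at}\frac{(at)^n}{n!}.
\]

%-------------------------------------------------------------------------
\section{Motivation}\label{sec:motivation}
%-------------------------------------------------------------------------
We discuss three known ways of passing from the line to $\R^d$.

\paragraph{1. The equation on the whole space.}
For $d\ge2$, it is known that \eqref{eq:tele} is not the forward equation of a stochastic process, see e.g.\ \cite{GBC2017}. A short argument shows the obstruction. Let $\mu_t$ be a narrowly continuous curve of probability measures on $\overline{\B_{ct}}$ which solves \eqref{eq:tele} distributionally on $(0,\infty)\times\R^d$. Its second moment satisfies $m''+2am'=2dc^2$ and $0\le m(t)\le c^2t^2$. Thus $m(0)=m'(0)=0$ and $m(t)=dc^2t^2+\mathcal O(t^3)$, which forces $d=1$. For $d\ge2$, a law which solves \eqref{eq:tele} in the open cone must therefore obey a different relation at the front.

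\paragraph{2. Processes built from one-dimensional ones.}
The componentwise construction of \cite{DCFS2025} is also used for distillation in \cite{HMME2026} and for Ornstein--Uhlenbeck--Kac processes in \cite{DAS2026}. It is extended to general one-dimensional noise in \cite{CKDS2026}, where radially symmetric processes built from one-dimensional ones are described as well.

\paragraph{3. Random flights.}
A random flight picks a new uniform direction at each Poisson time. In the plane, its density is explicit and solves a telegrapher's equation inside the cone \cite{KO2005,Stadje1987}. An explicit density is also known for $d=4$ \cite{OD2007}. Flights with Dirichlet distributed steps have densities of the form \eqref{eq:b} in all dimensions \cite{DO2012,LeCaer2010}. Garra and Orsingher \cite{GO2014} randomized the number of steps and obtained equations of higher order or with time-dependent coefficients.

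Closest to our formulas is the flight in $\R^3$ which turns at every second Poisson event \cite{DO2012,GO2014}. The part of its density which belongs to an odd number of events is a multiple of $e^{-at}\Lambda_1(\beta r)$ and solves \eqref{eq:tele}. For $d=3$, this is the first of the two terms of our density \eqref{eq:uJ}. As in these works, we condition on the number of events and sum densities of the form \eqref{eq:b}. The new ingredient is the turning rule.

%-------------------------------------------------------------------------
\section{Telegrapher's Equation and Isotropic Kac Model}\label{sec:process}
%-------------------------------------------------------------------------
\subsection{The Isotropic Kac Process}
For $y\in\B_1$ and $\omega\in\Sp$, let $\rho:=\sqrt{1-\|y\|^2}$ and
\begin{equation}\label{eq:T}
T_y(\omega):=\frac1{1-\langle y,\omega\rangle}\Big(y-\rho\,\omega-\frac{\langle y,\omega\rangle}{1+\rho}\,y\Big),\qquad
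\kappa_y(\omega):=\frac{\rho}{1-\langle y,\omega\rangle}.
\end{equation}
The vector $T_y(\omega)$ is the relativistic sum of the velocities $y$ and $-\omega$, and $\kappa_y$ is the Doppler factor. The next lemma is a form of the classical aberration formula.

\begin{lemma}\label{lem:T}
The map $T_y$ is an involution of $\Sp$, and $T_y(\omega)=-\omega$ if $d=1$. It holds
\begin{equation}\label{eq:push}
(T_y)_\sharp(\mathrm d\omega)=\kappa_y^{d-1}\dd\omega,\qquad
(T_y)_\sharp(\rho\,\kappa_y^{d}\dd\omega)=(1-\langle y,\omega\rangle)\dd\omega .
\end{equation}
Moreover, $\rho\,\kappa_y^d\dd\omega$ is a probability measure with mean $y$.
\end{lemma}

\begin{proof}
The case $y=0$ is clear. Let $y=\zeta e$ with $\zeta\in(0,1)$ and $e\in\Sp$. For $d\ge2$, write $\omega=se+\sqrt{1-s^2}\,\eta$ with a unit vector $\eta\perp e$. Since $\zeta^2/(1+\rho)=1-\rho$, the map $T_y$ sends $(s,\eta)$ to $(s',-\eta)$, where
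\[
s'=\frac{\zeta-s}{1-\zeta s},\qquad 1-s'^2=\kappa_y^2\,(1-s^2),\qquad 1-\zeta s'=\frac{\rho^2}{1-\zeta s},\qquad\Big|\frac{\mathrm ds'}{\mathrm ds}\Big|=\kappa_y^2 .
\]
In particular, $T_y$ is an involution. Under $\mathrm d\omega$, the vector $\eta$ is uniform and independent of $s$, whose density is proportional to $(1-s^2)^{(d-3)/2}$. Hence, for bounded measurable $\phi$,
\[
\kappa_y\circ T_y=\kappa_y^{-1},\qquad\int(\phi\circ T_y)\,\kappa_y^{d-1}\dd\omega=\int\phi\dd\omega .
\]
For $d=1$, we have $T_y(\omega)=(y-\omega)/(1-y\omega)=-\omega$, and both identities hold as well. They imply $(T_y)_\sharp(\kappa_y^j\dd\omega)=\kappa_y^{d-1-j}\dd\omega$ for every $j$, and the choices $j=0,d$ give \eqref{eq:push}. Consequently, $\kappa_y^{d-1}\dd\omega$ and $\rho\kappa_y^d\dd\omega$ have mass one. By symmetry, the mean $\bar\omega$ of the latter is parallel to $y$. Finally, $1-\langle y,\bar\omega\rangle=\rho^2\int\kappa_y^{d-1}\dd\omega=1-\|y\|^2$ shows $\bar\omega=y$.
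\end{proof}

\begin{definition}\label{def:K}
Let $N$ be a Poisson process with rate $a$ and jump times $\tau_1<\tau_2<\dots$. Independently, let $(\Theta,\Theta')$ have the density $1-\langle\theta,\theta'\rangle$ on $\Sp\times\Sp$. The \emph{isotropic Kac process} $\K$ and its normalized position $\Y$ are
\[
\K(t):=c\int_0^t\Omega(s)\dd s,\qquad\Y(t):=\frac{\K(t)}{ct},
\]
where the direction is given recursively by
\[
\Omega(t):=\begin{cases}
\Theta&\text{if }t<\tau_d,\\
\Theta'&\text{if }\tau_d\le t<\tau_{d+1},\\
T_{\Y(\tau_n)}\big(\Omega(\tau_n-)\big)&\text{if }\tau_n\le t<\tau_{n+1},\ n>d.
\end{cases}
\]
\end{definition}

Almost surely $\Theta'\ne\Theta$, so that $\|\Y(t)\|<1$ for $t>\tau_d$ and the recursion is well defined. The paths are piecewise linear with speed $c$, and their law is invariant under orthogonal maps. For $d=1$, we have $\Theta'=-\Theta$ and $\Omega(t)=(-1)^{N(t)}\Theta$, so $\K$ is the classical Kac process.

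The rule is designed so that the law of the direction, given the position, alternates between two forms.

\begin{proposition}\label{prop:joint}
The law $Q_n$ of $(\Y(t),\Omega(t))$ given $N(t)=n$ does not depend on $t>0$. For $n<d$, it is the law of $(\Theta,\Theta)$ with $\Theta$ uniform on $\Sp$. For $k\ge0$,
\begin{equation}\label{eq:Q}
Q_{d+2k}=b_k(y)\dd y\dd\omega,\qquad Q_{d+2k+1}=b_k(y)\,\rho\,\kappa_y(\omega)^d\dd y\dd\omega .
\end{equation}
\end{proposition}

\begin{proof}
The case $n<d$ is immediate, and we proceed by induction on $n\ge d$. Given $N(t)=n$, the variable $B:=\tau_n/t$ has the density $ns^{n-1}$ on $(0,1)$. Given also $\tau_n$, the earlier jump times are $n-1$ ordered uniform points in $(0,\tau_n)$. By the induction hypothesis, $(\Y(\tau_n),\Omega(\tau_n-))$ therefore has the law $Q_{n-1}$ and is independent of $B$. The state $(\Y(\tau_n),\Omega(\tau_n))$ after the turn is then independent of $B$ as well, and
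\begin{equation}\label{eq:flight}
\Y(t)=B\,\Y(\tau_n)+(1-B)\,\Omega(\tau_n),\qquad\Omega(t)=\Omega(\tau_n).
\end{equation}

\emph{The first turn.} Let $n=d$ and condition on $\Theta'=\omega$. The map $(s,\theta)\mapsto\omega+s(\theta-\omega)$ is a bijection from $(0,1)\times(\Sp\setminus\{\omega\})$ onto $\B_1$. Its Jacobian with respect to $\mathrm ds$ and the surface measure is $s^{d-1}\langle\theta-\omega,\theta\rangle=s^{d-1}(1-\langle\theta,\omega\rangle)$. This is proportional to the conditional density of $(B,\Theta)$. Thus $\Y(t)$ is uniform on $\B_1$ for every $\omega$. Since $\Theta'$ is uniform, we obtain $Q_d$.

\emph{A free flight.} Let $n>d$, and abbreviate $q:=1-\|y\|^2$ and $\ell:=1-\langle y,\omega\rangle$. Suppose that the state after the turn has a density $Cq^\alpha\ell^j$ on $\B_1\times\Sp$ with
\begin{equation}\label{eq:hom}
\alpha\ge0,\qquad2\alpha+j=n-1-d .
\end{equation}
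For $y\in\B_1$ and $y_s:=(y-(1-s)\omega)/s$, we compute
\[
s\,(1-\langle y_s,\omega\rangle)=\ell,\qquad s^2(1-\|y_s\|^2)=q-2(1-s)\ell=:q_s .
\]
Note that $q_0=-\|y-\omega\|^2\le0$. By \eqref{eq:flight}, the density of $Q_n$ at $(y,\omega)$ is
\begin{equation}\label{eq:transport}
\int_0^1ns^{n-1-d}\,C\Big(\frac{q_s}{s^2}\Big)^\alpha\Big(\frac\ell s\Big)^j1_{q_s>0}\dd s
=nC\ell^j\int_0^1q_s^\alpha\,1_{q_s>0}\dd s=\frac{nC}{2(\alpha+1)}\,q^{\alpha+1}\ell^{j-1}.
\end{equation}

\emph{The later turns.} Let $n=d+2k+1$. By the first identity in \eqref{eq:push}, the density after the turn is $b_k\kappa_y^{d-1}=C_kq^{k+\nu}\ell^{1-d}$. Here \eqref{eq:hom} holds and $2(\alpha+1)=n$. Hence \eqref{eq:transport} equals $C_kq^{k+\nu+1}\ell^{-d}=b_k\,\rho\,\kappa_y^d$.

Let $n=d+2k$ with $k\ge1$. By the second identity in \eqref{eq:push}, the density after the turn is $C_{k-1}q^{k-1}\ell$. Again \eqref{eq:hom} holds, and \eqref{eq:transport} equals $\frac{d+2k}{2k}C_{k-1}q^k=C_kq^k=b_k$.
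\end{proof}

Together with Lemma \ref{lem:T}, the proposition gives
\begin{equation}\label{eq:eps}
\E[\dot\K(t)\mid\K(t),\,N(t)=n]=\varepsilon_n\frac{\K(t)}t,\qquad
\varepsilon_n:=\begin{cases}0&\text{if }n\in\{d,d+2,d+4,\dots\},\\1&\text{otherwise.}\end{cases}
\end{equation}

\begin{remark}\label{rem:sample}
1. Given $N(t)=n$, the vector $\Y(t)$ is distributed as the first $d$ coordinates of a uniform point on the unit sphere of $\R^{d+2k_n}$, where $k_n:=\max\{0,\lfloor(n-d)/2\rfloor+1\}$. Hence $ct\,\mathbf G/\sqrt{\|\mathbf G\|^2+\chi}$ is an exact sample of $\K(t)$ if we draw $n\sim\mathrm{Poi}(at)$ and then, independently, $\mathbf G\sim\gamma$ and $\chi\sim\chi^2_{2k_n}$. No path has to be simulated.

2. Each path stays in the random plane spanned by $\Theta$ and $\Theta'$. If this is undesirable, every turn may be followed by an independent uniform orthogonal map which fixes $\Y(\tau_n)$. The laws after the turns are invariant under this operation, so none of our results changes. \hfill$\diamond$
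\end{remark}

\subsection{Relation to the Multi-Dimensional Telegrapher's Equation}
For $\|x\|\le ct$ and $A:=\frac12\beta^d(2\pi)^{-\nu}$, we define
\begin{equation}\label{eq:uJ}
\tilde u(t,x):=Ae^{-at}\big(\Lambda_\nu(\beta r)+at\,\Lambda_{\nu+1}(\beta r)\big),\qquad
\tilde J(t,x):=Ae^{-at}\,a\,\Lambda_{\nu+1}(\beta r)\,x .
\end{equation}
Both functions are smooth up to the front, since $\Lambda_j(\beta r)$ is an entire function of $r^2$. Further, let $P(t):=\sum_{n<d}p_n(t)$.

\begin{theorem}\label{thm:law}
Let $d\ge1$ and $t>0$.
\begin{itemize}
\item[i)] It holds $\Law(\K(t))=P(t)\,\varsigma_{ct}+\tilde u(t,x)1_{\B_{ct}}(x)\dd x$. For Borel sets $U\subset\B_{ct}$, we have $\E[\dot\K(t)1_U(\K(t))]=\int_U\tilde J(t,x)\dd x$.
\item[ii)] With the outer normal $\mathbf n=x/\|x\|$, the pair $(\tilde u,\tilde J)$ satisfies
\begin{align}
\partial_t\tilde u+\nabla\cdot\tilde J=0,\qquad\partial_t\tilde J+2a\tilde J+c^2\nabla\tilde u&=0&&\text{if }\|x\|<ct,\label{eq:catt}\\
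c\,\tilde u\,\mathbf n-\tilde J&=-\frac{P'(t)}{|\partial\B_{ct}|}\,\mathbf n&&\text{if }\|x\|=ct.\label{eq:bc}
\end{align}
In particular, $\tilde u$ solves the telegrapher's equation \eqref{eq:tele} for $\|x\|<ct$.
\item[iii)] No other solution of \eqref{eq:catt} and \eqref{eq:bc} is $C^1$ on the closed cone $\{(t,x):\|x\|\le ct\}$.
\end{itemize}
\end{theorem}

The second equation in \eqref{eq:catt} is Cattaneo's law \cite{Cattaneo1958}. Condition \eqref{eq:bc} says that the interior receives exactly the mass which the front loses.

\begin{proof}
i) The duplication formula reads $(d+2k)!=2^{d+2k}\pi^{-1/2}\Gamma(k+\nu+1)\Gamma(k+1+\frac d2)$. For $\|x\|<ct$, it yields
\[
\frac{p_{d+2k}}{(ct)^d}\,b_k\Big(\frac x{ct}\Big)=Ae^{-at}\,2^{-\nu}\frac{(\beta r/2)^{2k}}{k!\,\Gamma(k+\nu+1)} .
\]
By \eqref{eq:Lambda}, these terms sum to $Ae^{-at}\Lambda_\nu(\beta r)$. Since $p_{d+2k+1}=\frac{at}{2(k+\nu+1)}p_{d+2k}$, the corresponding terms with $p_{d+2k+1}$ sum to $Ae^{-at}at\,\Lambda_{\nu+1}(\beta r)$. Now the law follows from Proposition \ref{prop:joint}. By \eqref{eq:eps}, the flux is $x/t$ times the second sum.

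ii) Let $G:=A\Lambda_\nu(\beta r)$. From $(\partial_{tt}-c^2\Delta)r^{2k}=4c^2k(k+\nu)r^{2k-2}$ and \eqref{eq:Lambda}, we obtain $(\partial_{tt}-c^2\Delta)G=a^2G$. Using $\Lambda_\nu'(s)=s\Lambda_{\nu+1}(s)$, we can write
\[
\tilde u=e^{-at}\big(G+\tfrac1a\partial_tG\big),\qquad\tilde J=-\tfrac{c^2}ae^{-at}\nabla G .
\]
Hence
\[
\partial_t\tilde u+\nabla\cdot\tilde J=\tfrac1ae^{-at}(\partial_{tt}-c^2\Delta-a^2)G=0,\qquad
\partial_t\tilde J+2a\tilde J=-c^2e^{-at}\nabla\big(G+\tfrac1a\partial_tG\big)=-c^2\nabla\tilde u .
\]
Eliminating $\tilde J$ gives \eqref{eq:tele}. On the front, we have $r=0$, and the term $k=0$ from Part i) shows
\[
c\,\tilde u\,\mathbf n-\tilde J=cAe^{-at}\Lambda_\nu(0)\,\mathbf n=\frac{c\,p_d}{|\B_{ct}|}\,\mathbf n=\frac{a\,p_{d-1}}{|\partial\B_{ct}|}\,\mathbf n .
\]
This is \eqref{eq:bc}, because $P'=-ap_{d-1}$.

iii) Let $(u,J)$ be the difference of two solutions and $\mathcal E(t):=\frac12\int_{\B_{ct}}(c^2u^2+\|J\|^2)\dd x$. By \eqref{eq:catt} and the divergence theorem,
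\[
\mathcal E'(t)=-2a\int_{\B_{ct}}\|J\|^2\dd x+\frac c2\int_{\partial\B_{ct}}\|c\,u\,\mathbf n-J\|^2\dd S .
\]
The boundary term vanishes by \eqref{eq:bc}. As $\mathcal E(0+)=0$, we conclude $\mathcal E\equiv0$.
\end{proof}

%-------------------------------------------------------------------------
\section{Velocity Field of the Isotropic Kac Flow}\label{sec:velo}
%-------------------------------------------------------------------------
We now come to the main theorem. It is stated for blocks of coordinates, so that it covers both the componentwise and the fully isotropic model. For $x\in\R^m$ and $t>0$, set
\begin{equation}\label{eq:velo}
v^{(m)}_t(x):=\begin{cases}
\displaystyle x\Big(t+\frac{r_t(x)}c\,\frac{I_{(m-1)/2}(\beta r_t(x))}{I_{(m+1)/2}(\beta r_t(x))}\Big)^{-1}&\text{if }\|x\|<ct,\\[2mm]
x/t&\text{if }\|x\|=ct,\\
0&\text{otherwise.}
\end{cases}
\end{equation}

\begin{theorem}\label{thm:main}
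Let $\R^d=\R^{d_1}\times\dots\times\R^{d_l}$ with arbitrary $d_i\ge1$, and let $\K^i$ be independent isotropic Kac processes in $\R^{d_i}$. For $x_0\in\R^d$, put $\X_t:=x_0+(\K^1(t),\dots,\K^l(t))$. Then $\mu_t(\cdot|x_0):=\Law(\X_t)$ solves the continuity equation \eqref{eq:ce} with
\[
v_t(x|x_0):=\big(v^{(d_1)}_t(x^1-x_0^1),\dots,v_t^{(d_l)}(x^l-x_0^l)\big),\qquad x=(x^1,\dots,x^l).
\]
This field has the following properties:
\begin{itemize}
\item[i)] $v_t(x|x_0)=\E[\dot\X_t\mid\X_t=x]$ for $\mu_t(\cdot|x_0)$-a.e.\ $x$.
\item[ii)] $\|v_t(x|x_0)\|\le\sqrt l\,c$ everywhere, and the curve $\mu_t(\cdot|x_0)$ is $\sqrt l\,c$-Lipschitz in $W_2$.
\item[iii)] For a.e.\ $t$, it has minimal $L_2(\mu_t(\cdot|x_0))$-norm among all velocity fields of this curve.
\end{itemize}
\end{theorem}

\begin{proof}
We may assume $x_0=0$.

i) By independence, $\E[\dot\K^i(t)\mid\X_t]=\E[\dot\K^i(t)\mid\K^i(t)]$, so it suffices to treat a single block in $\R^d$. Up to a null set, $\|\K(t)\|=ct$ is equivalent to $N(t)<d$, and then $\dot\K(t)=\K(t)/t$. For $\|x\|<ct$, Theorem \ref{thm:law} i) gives
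\begin{equation}\label{eq:veloR}
\E[\dot\K(t)\mid\K(t)=x]=\frac{\tilde J(t,x)}{\tilde u(t,x)}=\frac{a\,x}{at+R_\nu(\beta r)}=v_t^{(d)}(x).
\end{equation}
Since the paths are Lipschitz, the continuity equation follows as explained in Section \ref{sec:prelim}.

ii) By \eqref{eq:velo}, each block of the field has norm at most $c$. The coupling $(\X_s,\X_t)$ gives the bound in $W_2$.

iii) Each block has the form $\psi(\|x^i\|)\,x^i/\|x^i\|$ with a bounded function $\psi$. The law of $\|\K^i(t)\|$ has no atom at zero, so $\psi$ is a limit of functions $\psi_n\in C_c^\infty((0,\infty))$ in $L_2$ of this law. The field $\psi_n(\|x^i\|)\,x^i/\|x^i\|$ is the gradient of the smooth function $-\int_{\|x^i\|}^\infty\psi_n(s)\dd s$. We sum these functions over $i$, cut off outside a neighborhood of the compact support of $\mu_t(\cdot|0)$, and apply (F1).
\end{proof}

For $l=d$, we have $d_i=1$, and \eqref{eq:velo} reduces to \eqref{eq:old}. For $l=1$, the field commutes with rotations about $x_0$ and is bounded by $c$. Its evaluation then takes one Bessel ratio instead of $d$.

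%-------------------------------------------------------------------------
\section{Diffusion Limit}\label{sec:limit}
%-------------------------------------------------------------------------
On the line, quantitative diffusion limits are given in \cite{BL2022,Janssen1990}. For the componentwise process, \cite[Theorem 5.7]{DCFS2025} provides an $L_2$ estimate for data with independent $H^2$ components, with an unspecified dependence on $d$. We work in total variation, allow arbitrary data, and determine the dependence on $d$.

Throughout this section, let $\lambda:=at$ and $\Z:=\K(t)/(\sigma\sqrt t)=\sqrt\lambda\,\Y(t)$. By Theorem \ref{thm:law}, the absolutely continuous part of the law of $\Z$ has the density
\[
w(z)=A'\big(\Lambda_\nu(s)+\lambda\Lambda_{\nu+1}(s)\big),\qquad s:=\sqrt{\lambda^2-\lambda\|z\|^2},\quad\|z\|^2<\lambda,
\]
with a constant $A'>0$, and $w=0$ elsewhere. The Gaussian density satisfies $\nabla\gamma+z\gamma=0$. As in Stein's method, we measure how far $w$ is from solving this equation.

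\begin{lemma}\label{lem:score}
Let $\|z\|^2<\lambda$ and $E(z):=\big|\|z\|^2-d\big|+3$. Then $|R_j(s)-\lambda|\le E(z)$ for $j\in\{\nu,\nu+1\}$, and
\begin{align}
\|\nabla w+zw\|&\le\lambda^{-1}E(z)\,\|\nabla w\|,\label{eq:up}\\
-\langle z,\nabla w+zw\rangle&\ge\frac{\sqrt d}{2\lambda}\,\|z\|^2\,w\qquad\text{if }\|z\|^2\ge d+4\sqrt d .\label{eq:low}
\end{align}
\end{lemma}

\begin{proof}
The function $H(m):=m+\sqrt{m^2+s^2}$ satisfies $1\le H'\le2$ on $[0,\infty)$ and $H(\|z\|^2/2)=\lambda$. By \eqref{eq:amos}, we have $R_j(s)=H(m_j)$ for some $m_j\in[j,j+1]$, and hence $2m_j\in[d-1,d+3]$. The mean value theorem gives
\begin{equation}\label{eq:mvt}
\lambda-R_j(s)=\vartheta_j\,(\|z\|^2-2m_j),\qquad\vartheta_j\in[\tfrac12,1],
\end{equation}
which proves the first claim. Next, we compute
\[
\nabla w=-A'\lambda z\,(\Lambda_{\nu+1}+\lambda\Lambda_{\nu+2}),\qquad
\nabla w+zw=A'z\big((R_\nu-\lambda)\Lambda_{\nu+1}+\lambda(R_{\nu+1}-\lambda)\Lambda_{\nu+2}\big),
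\]
and \eqref{eq:up} follows. If $\|z\|^2\ge d+4\sqrt d$, then \eqref{eq:mvt} yields $\lambda-R_j\ge\sqrt d/2$. In particular, $\Lambda_{j+1}=\Lambda_j/R_j\ge\Lambda_j/\lambda$. Inserting both estimates gives \eqref{eq:low}.
\end{proof}

By \eqref{eq:veloR}, the lemma also compares the velocity field with the field $x/(2t)$ of the diffusion flow:
\[
\Big\|v_t^{(d)}(x)-\frac x{2t}\Big\|\le\frac{E\big(x/(\sigma\sqrt t)\big)}{at}\cdot\frac{\|x\|}{2t},\qquad\|x\|<ct .
\]

\begin{theorem}\label{thm:TV}
Let $\K$ be the isotropic Kac process and $\mathbf W$ a Brownian motion in $\R^d$. For every random vector $\X_0$ independent of both and all $t>0$,
\begin{equation}\label{eq:TVup}
\TV\big(\Law(\X_0+\K(t)),\Law(\X_0+\sigma\mathbf W(t))\big)\le\frac{8d}{at}.
\end{equation}
The same bound holds for all block processes of Theorem \ref{thm:main}. Conversely, there is an absolute constant $\delta_0>0$ such that, for the isotropic process and all $d,a,c,t$,
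\begin{equation}\label{eq:TVlow}
\TV\big(\Law(\K(t)),\Law(\sigma\mathbf W(t))\big)\ge\delta_0\min\Big\{1,\frac d{at}\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
Total variation decreases under convolution and is subadditive over independent blocks. Therefore it suffices to estimate $\mathcal T:=\TV(\Law(\Z),\gamma)$. We write $N=N(t)$ and $P=P(t)$.

\emph{Upper bound.} We may assume $\lambda\ge8d$. Chebyshev's inequality gives
\begin{equation}\label{eq:cheb}
P+p_d+p_{d+1}=\mathbb P(N\le d+1)\le\frac\lambda{(\lambda-2d)^2}\le\frac2\lambda .
\end{equation}
We apply \eqref{eq:pisier} to $w/\gamma$, multiplied by a radial cut-off which decreases linearly from $1$ to $0$ on $[\sqrt\lambda-\epsilon,\sqrt\lambda]$. Letting $\epsilon\downarrow0$, we get
\begin{equation}\label{eq:TV1}
2\mathcal T\le2P+\int|w-(1-P)\gamma|\dd z\le2P+\sqrt{\frac\pi2}\Big(\int_{\B_{\sqrt\lambda}}\|\nabla w+zw\|\dd z+\int_{\partial\B_{\sqrt\lambda}}w\dd S\Big),
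\end{equation}
where the boundary values are taken from inside. By Proposition \ref{prop:joint},
\[
w=\sum_{k\ge0}(p_{d+2k}+p_{d+2k+1})\,w_k,\qquad w_k(z):=\lambda^{-d/2}b_k(z/\sqrt\lambda).
\]
Only $k=0$ contributes to the boundary integral. It equals $(p_d+p_{d+1})\,d/\sqrt\lambda$, which is at most $d/\lambda$ by \eqref{eq:cheb}.

Inside the ball, $\nabla w_0=0$. For $k\ge1$ and $m:=d+2k$, we have $\nabla w_k=-\frac m\lambda z\,w_{k-1}$. Under $w_{k-1}$, the variable $\|z\|^2/\lambda$ is $\mathrm{Beta}(\frac d2,k)$ distributed, with mean $d/m$ and variance at most $2d/m^2$. By the Cauchy--Schwarz inequality,
\begin{align*}
\int E\,\|\nabla w_k\|\dd z&\le\frac m\lambda\sqrt{\frac{\lambda d}m}\,\Big(\sqrt{2d}\,\frac\lambda m+d\,\frac{|\lambda-m|}m+3\Big)\\
&=\sqrt d\,\bigg(\sqrt{\frac\lambda m}\Big(\sqrt{2d}+d\,\frac{|\lambda-m|}\lambda\Big)+3\sqrt{\frac m\lambda}\bigg).
\end{align*}
Summing with the weights $p_m+p_{m+1}$ means integrating over the event $\{N\ge d+2\}$, where $m\in\{N-1,N\}$ has the parity of $d$. On this event, $N+1\le2m$. Since $\E[\lambda/(N+1)]\le1$, the integrals of $\lambda/m$, $(\lambda-m)^2$ and $m$ over it are at most $2$, $(\sqrt\lambda+1)^2$ and $\lambda$, respectively. Using Cauchy--Schwarz again and $\lambda\ge8d$, we arrive at
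\[
\int_{\B_{\sqrt\lambda}}E\,\|\nabla w\|\dd z\le\sqrt d\,\Big(2\sqrt d+\sqrt2\,d\,\frac{\sqrt\lambda+1}\lambda+3\Big)\le6d .
\]
Together with \eqref{eq:up}, \eqref{eq:cheb} and \eqref{eq:TV1}, this gives $2\mathcal T\le4/\lambda+7\sqrt{\pi/2}\,d/\lambda\le16d/\lambda$.

\emph{Lower bound.} Let $S(z):=(\|z\|^2-d)/\sqrt d$ and
\begin{equation}\label{eq:delta}
\delta:=\inf_{d\ge1}\min\big\{\gamma(5\le S\le6),\ \gamma(S>7)\big\}.
\end{equation}
Both probabilities are positive for each $d$ and have positive limits by the central limit theorem, so $\delta>0$. If $\lambda\le d+7\sqrt d$, then $S(\Z)\le7$ and hence $\mathcal T\ge\delta$.

Now let $\lambda>d+7\sqrt d$. Fix $\psi\in C_c^\infty((4,7))$ with $0\le\psi\le1$ and $\psi=1$ on $[5,6]$. The field $F(z):=d^{-1/2}\psi(S(z))\,z$ has compact support in $\B_{\sqrt\lambda}$. On this support $\|z\|^2\le8d$, so that
\[
\phi:=\nabla\cdot F-\langle z,F\rangle=\frac{2\|z\|^2}d\psi'(S)-S\,\psi(S)
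\]
is bounded in modulus by $L_0:=16\|\psi'\|_\infty+7$. Integration by parts shows $\int\phi\dd\gamma=0$ and, with \eqref{eq:low},
\[
2L_0\mathcal T\ge\E[\phi(\Z)]=-\int\langle F,\nabla w+zw\rangle\dd z\ge\frac d{2\lambda}\,\E[\psi(S(\Z))]\ge\frac d{2\lambda}(\delta-\mathcal T).
\]
Thus $\mathcal T\ge\delta/2$ or $\mathcal T\ge\delta d/(8L_0\lambda)$. This proves \eqref{eq:TVlow} with $\delta_0:=\delta/(8L_0)$.
\end{proof}

The order $d/\lambda$ is that of the Diaconis--Freedman bound \cite{DF1987} for $d$ coordinates of a sphere of dimension $\lambda$. In view of Remark \ref{rem:sample}, the theorem shows that the Poisson fluctuations of the dimension do not worsen this order.

By \eqref{eq:TVup}, the accuracy $\epsilon$ is reached at $\lambda=8d/\epsilon$. We compare this with other processes of Euclidean speed $c$.

\begin{proposition}\label{prop:compare}
Let $\lambda=at=c^2t/\sigma^2$, and let $\delta>0$ be given by \eqref{eq:delta}.
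\begin{itemize}
\item[i)] If $\lambda\le d$, then every probability measure $\mu$ on $\overline{\B_{ct}}$ satisfies $\TV(\mu,\Law(\sigma\mathbf W(t)))\ge\delta$.
\item[ii)] Let $\K^{\rm cw}$ consist of $d$ independent one-dimensional Kac processes with parameters $(a',c'):=(a/d,c/\sqrt d)$. It has Euclidean speed $c$, and $c'^2/a'=\sigma^2$. If $\lambda\ge d$, then
\[
\TV\big(\Law(\K^{\rm cw}(t)),\Law(\sigma\mathbf W(t))\big)\ge1-125\,\frac{\lambda^2}{d^3}.
\]
\end{itemize}
In particular, if $d\to\infty$ and $d\ll\lambda\ll d^{3/2}$, the distance to the Gaussian tends to $0$ for the isotropic process and to $1$ for $\K^{\rm cw}$.
\end{proposition}

\begin{proof}
i) After scaling by $1/(\sigma\sqrt t)$, the measure $\mu$ gives no mass to $\{S>7\}$.

ii) The law of one component solves the telegrapher's equation on the whole line \cite[Lemma 4.2]{DCFS2025}. Hence its moments satisfy $m_j''+2a'm_j'=j(j-1)c'^2m_{j-2}$ and $m_j(0)=m_j'(0)=0$ for $j=2,4$. This gives
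\[
m_2(t)=\sigma^2\Big(t-\frac{1-e^{-2a't}}{2a'}\Big),\qquad m_4'(t)=12c'^2\int_0^te^{-2a'(t-s)}m_2(s)\dd s\le6\sigma^4t,
\]
so that $m_4(t)\le3\sigma^4t^2$. Therefore $\|\K^{\rm cw}(t)\|^2/(\sigma^2t)$ has variance at most $3d$ and mean $d-\eta$, where
\[
\eta=\frac{d^2}{2\lambda}\big(1-e^{-2\lambda/d}\big)\ge\frac{2d^2}{5\lambda}.
\]
For the Gaussian, the same statistic has mean $d$ and variance $2d$. Chebyshev's inequality at the threshold $d-\eta/2$ bounds the distance from below by $1-20d/\eta^2$, which yields the claim.
\end{proof}

%-------------------------------------------------------------------------
\section{Sample Generation}\label{sec:gen}
%-------------------------------------------------------------------------
In the mean-reverting model of \cite[Section 7.2]{DCFS2025}, the latent law has atoms at the corners of a cube. No map can transport it exactly to a target without atoms. The isotropic process allows us to remove the singular part by projection.

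Let $\K$ be the isotropic Kac process in $\R^D$, and let $\Pi:\R^D\to\R^d$ be the projection onto the first $d$ coordinates. The noise $\Pi\K$ is isotropic and has speed at most $c$. It satisfies \eqref{eq:TVup} with $D$ in place of $d$ on the right-hand side. Let $\X_0\sim\mu_0$ be independent of $\K$. As in \cite{DCFS2025}, we take schedules $f,g\in C^1([0,1])$ with $f(0)=g(1)=1$ and $f(1)=g(0)=0$, and we assume $g>0$ on $(0,1]$. Put
\[
\M_t:=f(t)\X_0+\Pi\K(g(t)),\qquad\mathbf V_t:=\dot f(t)\X_0+\dot g(t)\,\Pi\,v^{(D)}_{g(t)}\big(\K(g(t))\big).
\]
The latent law $\mu_1:=\Law(\M_1)$ does not depend on the data. The flow matching loss $\int_0^1\E\|v^\theta_t(\M_t)-\mathbf V_t\|^2\dd t$ can be evaluated by Remark \ref{rem:sample} and \eqref{eq:velo}. Its minimizer is $\bar v_t(x):=\E[\mathbf V_t\mid\M_t=x]$, of which we use the version \eqref{eq:version} below.

\begin{theorem}\label{thm:ode}
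Let $D\ge d+5$ and $\mu_0\in\mathcal P_2(\R^d)$. For $\mu_1$-a.e.\ $x$, the reverse flow ODE
\[
\partial_t\varphi_t(x)=\bar v_t(\varphi_t(x)),\qquad\varphi_1(x)=x,
\]
has exactly one absolutely continuous solution on $[0,1]$. It holds $(\varphi_t)_\sharp\mu_1=\Law(\M_t)$ for all $t\in[0,1]$, and in particular $(\varphi_0)_\sharp\mu_1=\mu_0$. If $\hat v$ is continuous and $L$-Lipschitz in $x$, with reverse flow $\hat\varphi$, then
\begin{equation}\label{eq:stab}
W_2^2\big((\hat\varphi_0)_\sharp\mu_1,\mu_0\big)\le e^{2L}\int_0^1\E\|\hat v_t(\M_t)-\bar v_t(\M_t)\|^2\dd t .
\end{equation}
\end{theorem}

The main point is that trajectories avoid the zeros of the density. We adapt the logarithmic estimate which serves this purpose in Bohmian mechanics \cite{TT2005}. The bound \eqref{eq:stab} then follows from the usual Gr\"onwall argument, cf.\ \cite{AV2023,HMME2026}.

\begin{proof}
\emph{Regularity.} By Remark \ref{rem:sample} in dimension $D$, given $N(s)=n$, the vector $\Pi\Y(s)$ has a density $b_{\alpha_n}$ on $\R^d$. Here $\alpha_n\ge\frac{D-d}2-1\ge\frac32$, and $\alpha_n$ grows at most linearly in $n$. By \eqref{eq:eps} in dimension $D$, the density and the flux of $\Pi\K(s)$ are
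\[
h_s(x)=\frac1{(cs)^d}\sum_{n\ge0}p_n(s)\,b_{\alpha_n}\Big(\frac x{cs}\Big),\qquad
j_s(x)=\frac x{s\,(cs)^d}\sum_{n\ge0}\varepsilon_np_n(s)\,b_{\alpha_n}\Big(\frac x{cs}\Big).
\]
For $\alpha\ge\frac32$, we have $b_\alpha\in C^1(\R^d)$, with a norm growing polynomially in $\alpha$. Hence $h$ and $j$ are $C^1$ on $(0,\infty)\times\R^d$, and they vanish for $\|x\|\ge cs$.

The Fisher information $\mathcal I(h):=\int_{h>0}\|\nabla h\|^2/h\dd x$ is translation invariant and convex. For $\alpha\ge\frac32$, it satisfies $\mathcal I(b_\alpha)\le4\alpha^2C_\alpha/C_{\alpha-2}=\mathcal O(\alpha^2)$. Thus $\mathcal I(h_s)$ is locally bounded in $s>0$.

By Theorem \ref{thm:main} i), we have $\mathbf V_t=\E[\dot\M_t\mid\X_0,\K(g(t))]$, so $\bar v_t(x)=\E[\dot\M_t\mid\M_t=x]$. For $t>0$, the density and the flux of $\M_t$ are
\begin{align*}
u_t(x)&=\E\big[h_{g(t)}(x-f(t)\X_0)\big],\\
J_t(x)&=\E\big[\dot f(t)\X_0\,h_{g(t)}(x-f(t)\X_0)+\dot g(t)\,j_{g(t)}(x-f(t)\X_0)\big].
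\end{align*}
We choose the version
\begin{equation}\label{eq:version}
\bar v:=J/u\ \text{ on }U:=\{(t,x)\in(0,1]\times\R^d:u_t(x)>0\},\qquad\bar v:=0\ \text{ elsewhere}.
\end{equation}
Since $\E\|\X_0\|<\infty$, dominated convergence shows that $u$ is $C^1$ and that $J$ and $\nabla_xJ$ are continuous for $t>0$. So $U$ is relatively open, and on $U$ the field $\bar v$ is continuous and locally Lipschitz in $x$. Further, $\|\partial_tu_t\|_{L_1}$ and $\mathcal I(u_t)\le\mathcal I(h_{g(t)})$ are bounded on $[t_0,1]$ for every $t_0>0$. Finally, $\|\bar v_t\|_{L_2(u_t)}^2\le\E\|\mathbf V_t\|^2$ is bounded on $(0,1]$.

\emph{Trajectories stay in $U$.} The pair $(\Law(\M_t),\bar v_t)$ solves \eqref{eq:ce}. Let $\xi$ be the random solution of the ODE given by (F2). Fix $t_0>0$ and put
\[
\Xi:=\sup_{\epsilon>0}\int_{t_0}^1\Big|\frac{\mathrm d}{\mathrm dt}\log\big(u_t(\xi_t)+\epsilon\big)\Big|\dd t .
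\]
By monotone convergence, $\xi_t\sim u_t$ and the Cauchy--Schwarz inequality,
\[
\E[\Xi]\le\int_{t_0}^1\Big(\|\partial_tu_t\|_{L_1}+\|\bar v_t\|_{L_2(u_t)}\,\mathcal I(u_t)^{1/2}\Big)\dd t<\infty .
\]
Almost surely, we therefore have $u_t(\xi_t)\ge e^{-\Xi}u_1(\xi_1)>0$ for all $t\in[t_0,1]$. Taking a sequence $t_0\downarrow0$ shows that almost surely $(t,\xi_t)\in U$ for all $t\in(0,1]$.

\emph{Conclusion.} By local uniqueness in $U$, every solution with terminal value $\xi_1$ agrees with $\xi$ on $(0,1]$, and by continuity also at $t=0$. Since $\xi_1\sim\mu_1$, this proves existence and uniqueness for $\mu_1$-a.e.\ $x$. The maps $\varphi_t$, $t>0$, are measurable by continuous dependence on the terminal value within $U$, and so is their limit $\varphi_0$. Now $\xi_t=\varphi_t(\xi_1)$ gives the push-forward relation. Finally, Gr\"onwall's lemma yields
\[
\|\hat\varphi_0(\xi_1)-\xi_0\|\le e^L\int_0^1\|\hat v_t(\xi_t)-\bar v_t(\xi_t)\|\dd t .
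\]
Squaring and taking expectations proves \eqref{eq:stab}.
\end{proof}

%-------------------------------------------------------------------------
\section{Conclusions}
%-------------------------------------------------------------------------
The explicit velocity field of the Kac model does not require independent coordinates. With the turning rule \eqref{eq:T}, the constant speed, the Bessel formulas and the telegrapher's equation inside the cone carry over to every dimension. The diffusive regime is reached after a time of optimal order in $d$.

The turning rule refers to the starting point and the elapsed time, so the dynamics is not homogeneous for $d\ge2$. This causes no difficulty in flow matching, where one conditions on the starting point. Our results are theoretical. The effect of isotropic noise and of the block sizes on the quality of trained models remains to be tested.

\end{document}
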